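# Single Node Service Provision with Demand Dependent Tariffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dye, Stougie and Tomasgard give two readings of the fixed charges in single node service provision. Commercially, a charge is set according to the demand for the subservice concerned. Algorithmically, it is a dual price in a scenario decomposition of the stochastic problem and may depend on all demands. This paper asks how good the decomposition bound can be when the dual prices must have the commercial form.

The scenarios are divided into $L$ traffic classes. A *tariff* makes the charge for each of the $n$ subservices a function of the class and of that subservice's own demand. For finite demand distributions with arbitrary correlations, we determine the worst-case ratio between the best tariff bound and the optimum, up to absolute constants, for all $n$ and $L$.

The ratio is $\Theta(\sqrt n)$ for one class and $\Theta(L(n^{1/L}-1)/\ln n)$ for $L\ge2$. A second class therefore gains only a logarithmic factor, while order $\log n$ classes are necessary and sufficient for a constant ratio. For tariffs that are affine in demand the ratio is $\Theta(1+\sqrt n/L)$. For tariffs that depend on the class alone it is exactly $n$, whatever $L$ is.

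Keywords: service provision, fixed charges, stochastic integer programming, scenario decomposition, dual decision rules, worst-case analysis.

## 1 Introduction

A service provider runs a computing node and must decide which subservices to install before demand is known. An installed subservice occupies part of the node even when idle, and the remaining capacity is used to meet demand. Dye, Stougie and Tomasgard [7] study the deterministic problem in which each installation also carries a fixed charge of either sign.

They justify these charges in two ways. The first is a contract with the owner of a subservice: the provider is paid for hosting it when its demand is low, and pays for it when its demand is high. The second is Lagrangian: the charges price the requirement that the same subservices be installed in every scenario. The two differ in the information they use. The contract looks at one demand, whereas a dual price may look at the whole scenario. This paper measures the cost of that difference, and how quickly a public label such as "peak" or "off-peak" removes it.

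The node capacity is scaled to 1. There are $n\ge2$ subservices, with installation requirements $r_j\in[0,1]$ and unit profits $q_j>0$. The demand vector $d$ is random, with finitely many scenarios. As in [7], demand that could never be met is removed beforehand.

**Assumption 1** *In every scenario, $0\le d_j\le 1-r_j$ for all $j$.*

For a vector $a$ and a set $Z$ write $a(Z)=\sum_{j\in Z}a_j$. A set $Z$ is *feasible* if $r(Z)\le1$. Its profit is the random variable

$$v(Z)=\max\Big\{\sum_{j\in Z}q_jx_j:\ r(Z)+x(Z)\le1,\ 0\le x_j\le d_j\Big\}.$$

The stochastic problem has value $\pi^{OPT}=\max_Z \mathrm E\,v(Z)$, assumed positive. All maxima over $Z$ are over feasible sets. Any scenario dependent charges $c_j$ with $\mathrm E\,c_j=0$ give the scenario decomposition bound [2]

$$D(c)=\mathrm E\max_Z\big(v(Z)+c(Z)\big)\ \ge\ \pi^{OPT}.$$

The inner maximization is the fixed charge problem of [7].

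**Definition 1** *A tariff with $L$ classes assigns a class $\sigma\in\{1,\dots,L\}$ to each scenario and sets $c_j=\varphi_{j\sigma}(d_j)$, where $\mathrm E\,c_j=0$ for all $j$. It is affine if every function $\varphi_{j\ell}$ is affine, and flat if every $\varphi_{j\ell}$ is constant.*

Both the classes and the functions may be chosen with full knowledge of the instance. Let $G(n,L)$ be the supremum, over instances with $n$ subservices, of $\inf_c D(c)/\pi^{OPT}$, where $c$ ranges over tariffs with $L$ classes. Define $G_{\rm aff}$ and $G_{\rm flat}$ in the same way for affine and flat tariffs.

The stochastic problem is strongly NP-hard. Heuristics for it are given in [8], with a ratio that grows with the number of scenarios in general and is constant on a restricted class of instances. The closest work on restricted multipliers is that of Daryalal, Bodur and Luedtke [6]. They confine multipliers to the span of chosen basis functions, characterize the resulting bound and test it computationally. Once its classes are fixed, a tariff is a dual decision rule in their sense. The penalties of Brown, Smith and Sun [1] play a similar role in dynamic programs. In the opposite direction, [3, 13] enlarge the family of multipliers until the duality gap closes. Cummings et al. [5] ask how much must be broadcast to agents who know only their own data, with the aim of coordinating a primal solution. We know of no earlier worst-case analysis of restricted multipliers for service provision.

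The contribution of this paper is the following theorem. Its upper bounds hold for any number of scenarios and any magnitudes of the data, and the subservices need not fit on the node together.

**Theorem 1** *Let $n\ge2$, $L\ge1$, $g=n^{1/L}$ and $\kappa=(g-1)/\ln g$. Under Assumption 1:*

*(a) $\kappa/185\le G(n,L)\le31\kappa$ for $L\ge2$;*

*(b) $\sqrt n/10\le G(n,1)\le 22+228\sqrt n$;*

*(c) $\max\{1,\sqrt n/(1728L)\}\le G_{\rm aff}(n,L)\le22+228\sqrt n/L$;*

*(d) $G_{\rm flat}(n,L)=n$.*

*The upper bounds are attained by tariffs in which every $\varphi_{j\ell}$ is nonincreasing and $\varphi_{j\ell}(0)\ge0$.*

With one, two and three classes the ratio thus has order $\sqrt n$, $\sqrt n/\log n$ and $n^{1/3}/\log n$. A bounded ratio takes order $\log n$ classes for general tariffs, but order $\sqrt n$ classes for affine ones. By the last sentence of the theorem, charges that fall as demand rises, as in the contract of [7], already achieve the optimal order.

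Section 2 gives the tools for upper and lower bounds. Sections 3, 4 and 5 treat general, affine and flat tariffs. Section 4 also shows that one class gives a constant ratio when no two demands are positively correlated.

## 2 Capacity prices and randomized installations

All upper bounds use charges of the form $c_j=\mathrm E\,t_j-t_j$. The *rebate* $t_j$ vanishes at zero demand and, within each class, is a nondecreasing function of $d_j$. This gives the last sentence of Theorem 1. For such charges,

$$D(c)\le \mathrm E\max_Z\big(v(Z)-t(Z)\big)+\max_Z\mathrm E\,t(Z).\tag{1}$$

In the proofs of upper bounds the profits are scaled so that $\pi^{OPT}=1$. The rebates are derived from a scenario dependent price $u$ for capacity. It is found by a threshold greedy argument of the kind used in submodular maximization.

**Lemma 1** *Let $\pi^{OPT}=1$. There are a random variable $u>0$ and numbers $w_j>0$ such that, with $a_j=(q_j-u)^+d_j$,*

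$$\mathrm E\,u\le2,\qquad \mathrm E\,a_j\le w_j\ \text{ for all } j,\qquad w(Z)\le7\ \text{ for all feasible }Z.$$

**Proof.** For any set $Y$, let $f(Y)$ be the random profit obtainable from $Y$ when the whole unit of capacity is available for demand. Let $F(Y)=\mathrm Ef(Y)$. Four facts are used.

1. $q_j\mathrm E\,d_j\le1$. By Assumption 1 this is the profit from installing $j$ alone.
2. $(1-r(Y))F(Y)\le1$ for feasible $Y$. To see this, multiply the solution defining $f(Y)$ by $1-r(Y)$.
3. For $j\notin Y$, $(q_j-f(Y))^+d_j\le f(Y\cup\{j\})-f(Y)\le q_jd_j$. For the left inequality, note that $f$ is monotone and that one may serve $j$ fully while multiplying the solution for $Y$ by $1-d_j$.
4. $\sum_{j\in Y}(q_j-f(Y))^+d_j\le f(Y)$. The members of $Y$ with $q_j>f(Y)$ have total demand below 1, since otherwise they would earn more than $f(Y)$. Hence they can all be served fully.

Start from $Y=\emptyset$. While some $j\notin Y$ has $F(Y\cup\{j\})-F(Y)>\frac92r_j$, add it to $Y$. By facts 1 and 3, each added $j$ has $r_j<2/9$. Throughout, $F(Y)\ge\frac92r(Y)$.

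If $r(Y)$ ever exceeded $1/3$, it would first do so with a value in $(1/3,5/9)$. There $\frac92r(Y)(1-r(Y))>1$, contradicting fact 2. So the final set has $r(Y)\le1/3$, and $F(Y)\le3/2$ by fact 2.

Put $u=f(Y)+1/2$ and $w_j=\mathrm E\,a_j+1/n$. Fact 4 gives $\mathrm E\,a(Y)\le3/2$. Fact 3 and the stopping rule give $\mathrm E\,a_j\le\frac92r_j$ for $j\notin Y$. Thus $w(Z)\le\frac32+\frac92+1$ for feasible $Z$. $\square$

If $u$ were public, the rebates $t_j=a_j$ would give $D(c)\le9$ by (1). The difficulty is that $u$ can range over arbitrarily many orders of magnitude.

In the lower bounds, scenarios have positive weights that need not sum to 1, and $\mathrm E$ denotes the weighted sum. This does not affect ratios. Instances with fewer than $n$ subservices may be used, because adding subservices without demand preserves $\pi^{OPT}$ and cannot lower the best tariff bound. The next lemma is a case of the easy direction of the primal characterization in [6].

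**Lemma 2** *Let $m$ be a positive integer, let every $r_j=1/(2m)$, and let all demands be at most $1/2$. In each scenario let $T$ be a set of subservices, called targets, with $d(T)\le1/2$. Let $\zeta\in[0,1]^n$ depend on the scenario, with $\sum_j\zeta_j\le m$ always and $\mathrm E\,c_j\zeta_j=0$ for all $j$. Then*

$$D(c)\ge \mathrm E\sum_{j\in T}q_jd_j\zeta_j .$$

**Proof.** In each scenario, $\zeta$ is a convex combination of incidence vectors of sets of size at most $m$. Each such set leaves capacity at least $1/2$, enough to serve all its targets. Hence $\max_Z(v(Z)+c(Z))\ge\sum_{j\in T}q_jd_j\zeta_j+\sum_jc_j\zeta_j$. Now apply $\mathrm E$. $\square$

These instances satisfy Assumption 1, and their feasible sets have at most $2m$ members.

## 3 General tariffs

The tariff rounds a capacity price up to a geometric grid and announces the grid index modulo $L$. Each subservice uses its own demand to resolve the ambiguity. This is the idea behind source coding with side information [12]. The random shift of the grid is also a standard device, see for example [9].

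**Proposition 1** *$G(n,L)\le31\kappa$.*

**Proof.** Take $u$, $a_j$ and $w_j$ from Lemma 1 and put

$$U=u+\frac1n\sum_j\frac{a_j}{w_j}.$$

Then $\mathrm E\,U\le3$ and $a_j\le nw_jU$.

For $\theta\in[0,1)$ and $i\in\mathbb Z$ let $P_i=g^{i+\theta}$, and let $I$ be the least integer with $P_I\ge U$. For uniform $\theta$, the mean of $P_I/U$ in each scenario is $\int_0^1g^s\,ds=\kappa$. Fix $\theta$ with $\mathrm E\,P_I\le3\kappa$. Let $\sigma\equiv I\pmod L$ and

$$t_j=\sup_{i\equiv\sigma\ (\mathrm{mod}\ L)}\ \min\big\{(q_j-P_i)^+d_j,\ nw_jP_i\big\}.$$

This depends only on $\sigma$ and $d_j$.

Since $(q_j-P_I)^+d_j\le a_j\le nw_jP_I$, the term $i=I$ shows that $t_j\ge(q_j-P_I)^+d_j$. Therefore $q_jx_j\le P_Ix_j+t_j$ whenever $0\le x_j\le d_j$. It follows that $v(Z)-t(Z)\le P_I$ for every feasible $Z$.

Terms with $i\ge I$ are at most $a_j$. Every other term has $i\le I-L$ and is at most $nw_jP_I/g^L=w_jP_I$. Hence $\mathrm E\,t_j\le(1+3\kappa)w_j$. By (1) and $\kappa\ge1$,

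$$D(c)\le3\kappa+7(1+3\kappa)\le31\kappa.\qquad\square$$

The lower bounds contrast two situations in which a subservice has the same demand. In one it is the most profitable use of the node. In the other it is one of a crowd that the node cannot serve in full. A tariff that puts both situations in one class must charge the same amount in both.

**Proposition 2** *$G(n,1)\ge\sqrt n/10$.*

**Proof.** Let $h=\lceil\sqrt n\rceil$, $m=h+1$, $r_j=1/(2m)$ and $q_j=1$. For $j=1,\dots,n$, scenario $j$ has weight 1. Its only demand is $d_j=1/2$, and its target is $j$. Scenario 0 has weight $h$, all demands equal to $1/2$, and no targets. Then $\pi^{OPT}\le h+m\le5\sqrt n$.

Let $\zeta_j$ be 1 in scenario $j$, 0 in scenario 0, and $1/(h+1)$ elsewhere. Its weighted mean is $1/(h+1)$ both on $\{d_j=0\}$ and on $\{d_j=1/2\}$. So $\mathrm E\,c_j\zeta_j=0$ for every tariff with one class. Also $\sum_j\zeta_j\le1+n/(h+1)\le m$. Lemma 2 gives $D(c)\ge n/2$. $\square$

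For more classes, the conflicts are arranged as a circular clique [11] that just fails to be $L$-colourable. Its independence number is given by Katona's circle argument [10].

**Lemma 3** *Let $b\ge1$ and $M\ge2b$ be integers. If no two members of $A\subseteq\{0,\dots,M-1\}$ differ by a number in $[b,M-b]$, then $|A|\le b$.*

**Proof.** Let $i_0=\min A$. Every other member of $A$ lies in one of the pairs $\{i_0+e,\ i_0+e+M-b\}$, $1\le e<b$. Each pair contains at most one member. $\square$

**Proposition 3** *$G(n,L)\ge\kappa/185$ for $L\ge2$.*

**Proof.** If $g<16$ then $\kappa<6$ and the claim follows from $G\ge1$. Otherwise put

$$b=\lfloor\log_2g\rfloor-3,\qquad M=L(b+1),\qquad m=2L^22^{M-b}+1,\qquad N=\lceil m2^b/M\rceil .$$

Since $L\ge2$, we have $M\ge 2b$ and

$$MN\le2L^22^M+2^b+M\le4L^22^M\le2^{L(b+3)}\le n .$$

*The instance.* For each *level* $i\in\{0,\dots,M-1\}$ and each $s\in\{1,\dots,N\}$ there is a subservice $(i,s)$, with unit profit $2^{i+b}$ and requirement $1/(2m)$. There is also a scenario $(i,s)$, of weight $2^{-i}/N$. In this scenario the demand is $1/2$ for subservice $(i,s)$, which is the only target, and for all subservices of level at most $i-b$. Other demands are zero.

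In a scenario of level $i$ the non-targets earn at most $2^i$, so they contribute at most $M$ in total. An installed subservice contributes at most $2^{b-1}/N$ as a target. Hence $\pi^{OPT}\le M+m2^b/N\le2M$.

*Conflicts.* Fix a tariff. Let $\rho_{i\ell}$ be the fraction of the scenarios of level $i$ that have class $\ell$. Call a scenario of level $i$ and class $\ell$ *exposed* if $\rho_{i'\ell}\ge1/(2L)$ for some level $i'\in[i+b,\,i+M-b]$. Call a level *sheltered* if fewer than half of its scenarios are exposed.

For each sheltered level $i$ there is a class $\ell(i)$ with $\rho_{i\ell(i)}\ge1/(2L)$ whose scenarios of level $i$ are not exposed. Two sheltered levels with the same $\ell(i)$ cannot differ by a number in $[b,M-b]$. By Lemma 3, at most $Lb=M-L$ levels are sheltered.

Choose exactly $L$ levels that are not sheltered, and let $J$ be the set of targets of their exposed scenarios. Then $LN/2\le|J|\le LN$.

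*The installation.* For $j=(i,s)\in J$, let $C_j$ be the set of scenarios that have $d_j=1/2$ and the same class as scenario $(i,s)$. Since $(i,s)$ is exposed, $C_j$ has weight at least $2^{-(i+M-b)}/(2L)$. So scenario $(i,s)$ carries a fraction

$$z_j\le 2L\,2^{M-b}/N$$

of the weight of $C_j$. Let $\zeta_j$ be 1 in scenario $(i,s)$, 0 on the rest of $C_j$, and $z_j$ outside $C_j$. For $j\notin J$ let $\zeta_j=0$.

For $j\in J$ the charge $c_j$ is constant on $C_j$, so $\mathrm E\,c_j\zeta_j=z_j\mathrm E\,c_j=0$. In every scenario, $\sum_j\zeta_j\le1+\sum_{j\in J}z_j\le m$. Lemma 2 gives $D(c)\ge|J|2^{b-1}/N\ge L2^{b-2}$. Therefore

$$\frac{D(c)}{\pi^{OPT}}\ge\frac{2^b}{8(b+1)}\ge\frac{g}{128\log_2g}\ge\frac{\kappa}{185}.\qquad\square$$

Propositions 1 and 3 prove part (a). The instance above has at most $n$ scenarios and two demand values, and its unit profits lie within a factor $n$ of each other.

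## 4 Affine tariffs

The rebate in Proposition 1 is nonlinear in demand. The affine tariff below instead gives the important price levels their own classes and hashes the others. In each class, a subservice is rebated either the full value of its demand or nothing.

**Proposition 4** *$G_{\rm aff}(n,L)\le22+228\sqrt n/L$.*

**Proof.** Take $u$, $a_j$ and $w_j$ from Lemma 1. Let $I$ be the least integer with $2^I\ge u$, so that $\mathrm E\,2^I\le4$. Put $H=\lceil L/2\rceil$. Call an integer $i$ *heavy* if $2^i\Pr(I=i)>4/H$, and *light* otherwise. At most $H-1$ integers are heavy.

Each heavy value of $I$ gets its own class. A light value $I$ gets class $h(I)$ among $H$ further classes, where the values $h(i)$ are drawn independently and uniformly. At most $2H-1\le L$ classes are used.

Let $i_j=\lfloor\log_2q_j\rfloor$. If $I<i_j$ then $q_j\ge2u$, and so $q_jd_j\le2a_j$. If $I\ge i_j$ then $q_j<2^{I+1}$.

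Let $s_j$ be the least nonnegative integer with $2^{-s_j}\le\sqrt n\,w_j$. By minimality, $s_jw_j\le s_j2^{1-s_j}/\sqrt n\le1/\sqrt n$. Put $W_j=\{i_j,\dots,i_j+s_j-1\}$ and

$$t_j=\begin{cases}0&\text{if $I$ is heavy and } I\ge i_j,\\ 0&\text{if $I$ is light and }h(I)\in h(W_j),\\ q_jd_j&\text{otherwise.}\end{cases}$$

The class determines which case applies, so the tariff is affine.

If $t_j\ne0$, then either $I<i_j$, or $I$ is light and $I\ge i_j+s_j$. Hence for every $h$,

$$\mathrm E\,t_j\le2w_j+\sum_{i\ge i_j+s_j}2^{i_j+1}\frac{4}{2^iH}=2w_j+\frac{16}{H}2^{-s_j}\le\Big(2+\frac{16\sqrt n}{H}\Big)w_j .$$

The second term of (1) is thus at most $14+112\sqrt n/H$.

A fully rebated subservice contributes at most zero to $v(Z)-t(Z)$. The subservices with $i_j\le I$ contribute at most $2^{I+1}$ together. So for all feasible $Z$,

$$v(Z)-t(Z)\le2^{I+1}+\sum_j2a_j\,\mathbf 1\{I<i_j,\ h(I)\in h(W_j)\}.$$

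In a scenario with $I<i_j$ we have $I\notin W_j$, so the event $h(I)\in h(W_j)$ has probability at most $s_j/H$. For some $h$, the first term of (1) is therefore at most $8+2\sum_jw_js_j/H\le8+2\sqrt n/H$. The total is at most $22+114\sqrt n/H$. $\square$

Together with Proposition 2 this proves part (b).

The matching lower bound uses very small demands of very high unit profit. To an affine function, a small demand is the same as a mixture of a still smaller one and a large one. This creates conflicts between levels at any distance.

**Proposition 5** *$G_{\rm aff}(n,L)\ge\sqrt n/(1728L)$.*

**Proof.** We may assume $\sqrt n\ge6L$. Put

$$M=6L,\qquad N=\lfloor\sqrt n/M\rfloor,\qquad k=MN,\qquad m=2k,\qquad B=kL .$$

*The instance.* The subservices are the triples $(y,\alpha,\beta)$ with $0\le y<M$, $1\le\alpha\le k$ and $1\le\beta\le N$. There are $k^2\le n$ of them. Subservice $(y,\alpha,\beta)$ has unit profit $B^y$ and requirement $1/(2m)$.

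The scenarios are the pairs $(i,s)$ with level $0\le i<M$ and $s\in\{1,\dots,N\}^k$. Scenario $(i,s)$ has weight $B^{-i}N^{-k}$. In it, subservice $(y,\alpha,\beta)$ has demand

- $1/2$ if $y=i$;
- $\delta_{iy}=B^{i-y}/(2M)$ if $y>i$ and $s_\alpha=\beta$, in which case it is a target;
- $0$ otherwise.

The total demand of the targets is at most $N/(2(B-1))\le1/2$.

Non-targets contribute at most 1 per level to the profit. An installed subservice contributes at most $1/(2MN)$ per level as a target. Hence $\pi^{OPT}\le M+m/N=18L$.

*Pairing levels.* Fix an affine tariff. The *cell* $(i,\ell)$ is the set of scenarios of level $i$ and class $\ell$. Let $\rho_{i\ell}$ be its share of level $i$, so that its weight is $B^{-i}\rho_{i\ell}$. Call the cell *thick* if $\rho_{i\ell}\ge1/(2L)$. The shares of the thick cells sum to at least $M/2=3L$.

For each class $\ell$, represent its thick cells, in increasing order of level, by consecutive half-open intervals of lengths $\rho_{i\ell}$ filling an interval $[0,\Phi_\ell)$. Let $i_\ell$ be the lowest of these levels, if there is one. Let $\lambda_{iy\ell}$ be the measure of the set of $\tau\ge1$ such that $\tau$ lies in the interval of $i$ and $\tau+1$ lies in the interval of $y$.

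The intervals of the cells have length at most 1, so $\lambda_{iy\ell}>0$ implies $i_\ell<i<y$. Moreover

$$\sum_y\lambda_{iy\ell}\le\rho_{i\ell},\qquad\sum_i\lambda_{iy\ell}\le\rho_{y\ell},\qquad\sum_{i,y,\ell}\lambda_{iy\ell}\ge\sum_\ell(\Phi_\ell-2)\ge L.\tag{2}$$

*A thick cell says little about the targets.* Choose $s$ uniformly from a thick cell $(i,\ell)$ and let $\gamma_{i\ell}(\alpha,\beta)=\Pr(s_\alpha=\beta)$. The total variation distance of $s_\alpha$ from uniform is

$$\Delta_\alpha=1-\sum_\beta\min\{\gamma_{i\ell}(\alpha,\beta),1/N\}.$$

Write $\mathcal H$ for entropy in nats. Pinsker's inequality gives $2\Delta_\alpha^2\le\ln N-\mathcal H(s_\alpha)$, and subadditivity gives $\sum_\alpha \mathcal H(s_\alpha)\ge\mathcal H(s)\ge k\ln N-\ln(2L)$; see [4] for both. By Cauchy–Schwarz and $k\ge6L$, we get $\sum_\alpha\Delta_\alpha\le\sqrt{k\ln(2L)/2}\le k/2$. That is,

$$\sum_{\alpha,\beta}\min\{\gamma_{i\ell}(\alpha,\beta),1/N\}\ge k/2.\tag{3}$$

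*The installation.* Start with $\zeta_j=1/k$ everywhere, so that $\mathrm E\,c_j\zeta_j=0$. Make one *move* for each subservice $j=(y,\alpha,\beta)$ and each pair $(i,\ell)$ with $\lambda_{iy\ell}>0$ and $\gamma_{i\ell}(\alpha,\beta)>0$. The move has size

$$\varepsilon=\tfrac12B^{-i}\lambda_{iy\ell}\min\{\gamma_{i\ell}(\alpha,\beta),1/N\}.$$

It involves three sets of scenarios: the cell $A_0=(i_\ell,\ell)$, the part $A_1$ of cell $(i,\ell)$ in which $j$ is a target, and the cell $A_2=(y,\ell)$. The demand $d_j$ equals $\delta_{iy}$ on $A_1$ and $1/2$ on $A_2$. Its mean on $A_0$ is some $\delta_0\in[0,\delta_{iy}]$. Hence

$$\delta_{iy}=(1-\eta)\delta_0+\eta/2\qquad\text{for some }\eta\in[0,2\delta_{iy}].$$

The move adds $\varepsilon/\mathrm{weight}(A_1)$ to $\zeta_j$ on $A_1$. It subtracts $(1-\eta)\varepsilon/\mathrm{weight}(A_0)$ on $A_0$ and $\eta\varepsilon/\mathrm{weight}(A_2)$ on $A_2$. The charge $c_j$ is the same affine function of $d_j$ on all three sets, so $\mathrm E\,c_j\zeta_j$ does not change.

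To check the other conditions of Lemma 2, fix $j$ and $\ell$. The sets $A_0$, $A_2$ and the sets $A_1$ for different $i$ are pairwise disjoint, and (2) gives the following.

- On $A_0$, the moves have total size at most $B^{-i_\ell-1}/2$, and $A_0$ has weight at least $B^{-i_\ell}/(2L)$. So at most $L/B=1/k$ is subtracted.
- On $A_2$, each move has $\eta\varepsilon\le B^{-y}\lambda_{iy\ell}/(2k)$. So at most $1/(2k)$ is subtracted in total.
- The set $A_1$ has weight $B^{-i}\rho_{i\ell}\gamma_{i\ell}(\alpha,\beta)$. So at most $\lambda_{iy\ell}/(2\rho_{i\ell})\le1/2$ is added.

Thus $0\le\zeta_j\le1$. A scenario in cell $(i,\ell)$ has $k$ targets for each $y>i$, so by (2) its additions total at most $k/2$. Hence $\sum_j\zeta_j\le k+k/2\le m$.

Each move contributes $\varepsilon q_j\delta_{iy}=\varepsilon B^i/(2M)$ to the bound of Lemma 2. By (2) and (3),

$$D(c)\ge\frac1{4M}\cdot L\cdot\frac k2=\frac{LN}{8}.$$

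The ratio is at least $N/144$, and $N\ge\sqrt n/(12L)$. $\square$

Propositions 4 and 5 prove part (c). Unlike the instance of Proposition 3, this one has exponentially many scenarios and a range of profits that is exponential in $L$.

All of these lower bounds need positive correlation, as a standard second moment argument shows.

**Proposition 6** *If $\mathrm E\,d_id_j\le\mathrm E\,d_i\,\mathrm E\,d_j$ for all $i\ne j$, then some affine tariff with one class has $D(c)\le65\,\pi^{OPT}$.*

**Proof.** Let $\pi^{OPT}=1$. Put $t_j=q_jd_j$ if $q_j>32$, and $t_j=0$ otherwise. The first term of (1) is at most 32.

For feasible $Z$, let $Y=\{j\in Z:q_j>32,\ r_j\le1/2\}$ and $V=\sum_{j\in Y}q_j\mathrm E\,d_j$. At most one member of $Z$ has $r_j>1/2$, so $\mathrm E\,t(Z)\le V+1$. It remains to show $V\le32$.

Suppose $V>32$. Form $X$ by keeping each member of $Y$ independently with probability $p=4/V<1/8$. Install $X$, and for $j\in X$ serve

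$$x_j=\frac{(1-r(X))\,d_j}{\max\{1,d(X)\}}\ \ge\ \frac{(1-r(X))\,d_j}{1+d(X\setminus\{j\})}\ \ge\ d_j\big(1-r(X)-d(X\setminus\{j\})\big).$$

Given $j\in X$, the mean of $r(X)$ is at most $1/2+p$. By the hypothesis, the mean of $d_j\,d(X\setminus\{j\})$ is at most $(pV/32)\,\mathrm E\,d_j=\mathrm E\,d_j/8$. The expected profit is therefore at least $pV(3/8-p)>1$, a contradiction. $\square$

## 5 Flat tariffs

Classes alone are of no help in the worst case.

**Proposition 7** *$G_{\rm flat}(n,L)=n$.*

**Proof.** Zero charges give $D(0)\le\sum_jq_j\mathrm E\,d_j\le n\,\pi^{OPT}$.

For the converse let $r_j=2/3$, $q_j=1$, $B=n+1$ and $M>L$. For $1\le i\le M$ and $1\le j\le n$, scenario $(i,j)$ has level $i$ and weight $B^i$. Its only demand is $d_j=B^{-i}\le 1/3$. Only one subservice can be installed, so $\pi^{OPT}=M$.

Fix a flat tariff, and let $i_\ell$ be the highest level occurring in the nonempty class $\ell$. At least $M-L$ levels differ from every $i_\ell$. In the scenarios of these levels, install the demanded subservice. This earns at least $n(M-L)$.

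Within class $\ell$, the weight on which a given $j$ has so far been installed is less than $B^{i_\ell}/(B-1)$. This is at most $1/n$ of the weight of the class. In the remaining scenarios of the class, install one random subservice, with probabilities proportional to the shortfalls from that share.

Each $j$ is then installed on exactly $1/n$ of the weight of each class, so the charges contribute $\sum_j\mathrm E\,c_j/n=0$. Hence $D(c)\ge n(M-L)$. Let $M\to\infty$. $\square$

This proves part (d) and completes the proof of Theorem 1.

## 6 Conclusions

The commercial and the Lagrangian readings of fixed charges can be reconciled at the cost of a constant factor. Each charge needs only its own demand and a public label of $\log_2\log_2n+O(1)$ bits, and in the worst case no shorter label will do, apart from the additive constant. Both sources of information are needed. Own demand alone leaves a ratio of order $\sqrt n$, and the label alone leaves a ratio of $n$.

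The results also bear on the choice of dual decision rules. With $\lceil\log_2 n\rceil$ classes, monotone nonlinear functions of own demand give a constant ratio. Affine functions can lose a factor of order $\sqrt n/\log n$, even with their best choice of classes.

The constants have not been optimized and no computational tests were made. It remains open what the best constant ratio with $O(\log n)$ classes is, and how hard it is to find the best classes for a given instance.
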